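\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wmax}{w^{\max}}
\newcommand{\Reset}{\mathsf{reset}}
\newcommand{\Write}{\mathsf{write}}
\newcommand{\Test}{\mathsf{test}}

\title{Spending a Discounted Budget Exactly Is Undecidable:\\ A Zero--One Gap for Two Anytime Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite, fully observed, discounted Markov decision processes under anytime constraints. We prove that no algorithm can decide whether an agent can make a single discounted sum equal a given target. This holds for every fixed rational discount factor whose reciprocal is not an integer, with weights from a fixed finite set. It holds even under the promise that either some policy hits the target surely or every policy misses it almost surely. In particular, exact-value discounted-sum games are undecidable, which answers a question of Hunter and Raskin. For constrained reinforcement learning, it follows that optimal planning is undecidable with one anytime constraint. With two constraints, feasibility is undecidable, and no algorithm can guarantee any fixed positive probability of staying within budget on feasible instances. Neither the number of constraints nor the condition on the discount factor can be improved. The proof stores unboundedly many real variables in the one number that the process carries, its remaining budget.
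\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Let $M$ be a constrained Markov decision process (cMDP) with discount factor $\gamma$, cost vectors $c_t\in\Q^d$ and budget $B\in\Q^d$. A policy $\pi$ satisfies the \emph{discounted anytime constraints} if $\P^\pi_M[\forall k,\ \sum_{t=0}^k\gamma^tc_t\le B]=1$. For example, consider a fund that opens with $B$ dollars and earns interest at rate $1/\gamma-1$. One constraint says that the fund is never overdrawn. A second can say that the fund is also used up, so that the discounted spending equals $B$ exactly.

Anytime constraints were introduced by \citet{MZ24}. Over a finite horizon, they showed that optimization is NP-hard for $d=1$ and that feasibility is NP-hard for $d=2$. They also solved both problems in polynomial time when $d$ is constant and the costs have logarithmic precision. Under discounting, their exact reduction produces an infinite MDP, so they truncate the horizon and accept a violation of $\epsilon$. This leaves a basic question about the standard infinite-horizon model of reinforcement learning. Can the violation be removed if we are willing to spend more time?

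The core of this question is the exact-value problem for discounted-sum games. Two players move a token on a weighted graph, and one of them wants the discounted sum of the weights to equal $0$. \citet{HR14} showed that the problem is PSPACE-complete when the target is an interval of positive length, and they left decidability for a single point open. The problem offers little material for simulating a computation. Nothing is hidden from either player, and the only unbounded memory is one real number, the remaining budget. That number is multiplied by the same factor at every step, so it cannot be paused or copied. Moreover, a player with enough freedom to write new data into it can also erase the old data.

\paragraph{Our Contributions.}
We show that one number is nevertheless enough. For every rational $\gamma$ with $1/\gamma\notin\Z$, we reduce the halting problem to the question of whether an MDP with one scalar weight has a policy whose discounted sum is surely $0$. In the negative instances, every policy misses the target with probability one. This settles the exact-value problem for games. It also shows that the optimal probability of hitting a discounted target in an MDP has no non-trivial computable approximation.

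Both NP-hardness results of \citet{MZ24} therefore become undecidability results under discounting, for the same values of $d$ and with costs of constant precision. Relaxing the two anytime constraints to a joint chance constraint does not help at any confidence level. Together with standard algorithms, we obtain the following classification for every fixed rational $\gamma$.

\begin{center}
\begin{tabular}{lccc}
\hline
 & $1/\gamma\in\Z$, any $d$ & $1/\gamma\notin\Z$, $d=1$ & $1/\gamma\notin\Z$, $d\ge2$\\
\hline
Feasibility & decidable & decidable & \textbf{undecidable}\\
Feasible $\epsilon$-optimal policy & computable & computable & \textbf{uncomputable}\\
Optimal policy & computable & \textbf{uncomputable} & \textbf{uncomputable}\\
\hline
\end{tabular}
\end{center}

Our main technique is a way to read one real number in three different digit systems. A rounding argument forces the three readings to satisfy an exact linear identity. Their discrepancies then behave as real variables, and the agent can check a linear inequality between two of them. There can be arbitrarily many variables, although each trajectory carries only one number.

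\subsection{Related Work}

\paragraph{Constrained MDPs.}
Expectation constraints in discounted MDPs are handled by linear programming \citep{Alt99}. For one anytime constraint over a finite horizon, \citet{McM24} gave an approximation scheme that is exactly feasible. \citet{CNPRZ17} maximize the expected discounted payoff subject to a sure bound on the same payoff, and they compute near-optimal policies. Theorem~\ref{thm:one} concerns the variant in which the bound caps the payoff from above. Planning is undecidable under partial observation \citep{MHC03}. Our MDPs are fully observed.

\paragraph{Discounted Targets.}
The one-player target discounted-sum problem was studied by \citet{BHO15} and remains open. It is an obstacle to exact algorithms for multi-objective discounted models \citep{CFW13} and for percentile queries \citep{RRS15}. These connections do not establish undecidability. \citet{BGRRV26} recently solved the stochastic version of the target problem for Markov chains. \citet{PB23} remarked that they knew of no natural undecidable problem for finite MDPs with one weight function and one objective. Theorem~\ref{thm:main} provides such a problem.

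\paragraph{Techniques.}
Our steering lemma is a known fact about polynomials with bounded integer coefficients \citep{Dro73,EK98,Fen16}, and we include the classical proof. Letting one player make claims that the other may challenge is standard in reductions to games. Our three-point consistency check is in the spirit of linearity testing \citep{BLR93} and uses a progression-free digit set. The idea that several sparse digit sets can have a dense set of differences comes from the examples in the sum-difference problem \citep{KT99}.

\section{DISCOUNTED ANYTIME CONSTRAINTS}\label{sec:model}

\paragraph{Discounted cMDPs.}
A cMDP $M$ has a finite state set, a finite nonempty set of actions at each state, rational transition distributions $P(s,a)$, rewards $r(s,a)\in\Q$, costs $c(s,a)\in\Q^d$, an initial state $s_0$, a budget $B\in\Q^d$, and a rational discount factor $\gamma\in(0,1)$. Policies may be randomized and may depend on the whole history. We write $r_t$ and $c_t$ for the reward and cost at time $t=0,1,\dots$. We call $\gamma$ \emph{fractional} if $1/\gamma$ is not an integer. Every rational $\gamma\in(1/2,1)$ is fractional.

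\paragraph{Objective.}
The agent faces the problem
\begin{equation}\tag{ANY}\label{eq:any}
V^*:=\sup_\pi\ \E^\pi_M\Big[\sum_{t\ge0}\gamma^tr_t\Big]\qquad\text{s.t.}\qquad \P^\pi_M\Big[\forall k\ge0,\ \sum_{t=0}^k\gamma^tc_t\le B\Big]=1 .
\end{equation}
A policy is \emph{feasible} if it satisfies the constraint, and $M$ is feasible if it has such a policy.

\paragraph{Exact Spending.}
A \emph{weighted MDP} has one scalar weight $w(s,a)$ in place of rewards, costs and budget. We write $X:=\sum_{t\ge0}\gamma^tw_t$. We use the theorem of \citet{Min67} that two-counter machines effectively simulate Turing machines. In particular, it is undecidable whether a given two-counter machine halts when both counters start at zero.

\begin{theorem}[Exact Spending]\label{thm:main}
For every fractional $\gamma$, there are an integer $W\ge1$ and an algorithm that turns a two-counter machine $C$ into a weighted MDP with discount factor $\gamma$ and integer weights in $[-W,W]$, such that:
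\begin{enumerate}
\item If $C$ does not halt, some deterministic policy has $X=0$ on every trajectory it can generate.
\item If $C$ halts, there is a $\kappa>0$ such that $\P^\pi[X=\nu]=0$ and $\E^\pi|X-\nu|\ge\kappa$ for every policy $\pi$ and every $\nu\in\R$.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:reduction} and~\ref{sec:reading} give the construction. Handing its random transitions to an opponent answers the question of \citet{HR14}.

\begin{corollary}[Exact-Value Games]\label{cor:games}
For every fixed fractional $\gamma$, it is undecidable whether the first player in a turn-based game on a finite integer-weighted graph can force the discounted sum to equal $0$.
\end{corollary}

\paragraph{Undecidability.}
Two budgets can bound $X$ from both sides. Alternatively, one budget can bound $X$ from above while the reward pushes it up. In the next three statements, $\gamma$ is any fixed fractional discount factor and every cost entry lies in $\{0,\dots,2W\}$.

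\begin{theorem}[Two Constraints]\label{thm:two}
For $d=2$, no algorithm distinguishes feasible cMDPs from those in which every policy violates the budget with probability one. Likewise, no algorithm distinguishes $V^*=1$ from $V^*=0$ on feasible cMDPs.
\end{theorem}

\begin{theorem}[One Constraint]\label{thm:one}
For $d=1$, it is undecidable whether $V^*\ge B$, even on feasible cMDPs with $r=c$.
\end{theorem}

An agent might hope to act well without answering these questions. However, it cannot even choose its first action, with or without randomization.

\begin{corollary}[No Planner]\label{cor:planner}
Let $\delta>0$, and consider a randomized algorithm that almost surely returns a first action on every feasible cMDP. There is a feasible cMDP with $d=2$ on which, with probability at least $1-\delta$, it returns an action after which every policy violates the budget almost surely. There is also a feasible cMDP with $d=1$ on which, with probability at least $1-\delta$, it returns a suboptimal action.
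\end{corollary}

\paragraph{Decidable Cases.}
The remaining entries of the table follow from the usual augmentation of the state by the remaining budget \citep{CNPRZ17,MZ24}. We record them to show that the hypotheses above are necessary.

\begin{proposition}[Decidable Cases]\label{prop:easy}
If $1/\gamma\in\Z$, then for any $d$ one can decide feasibility and compute an optimal policy for \eqref{eq:any}. If $d=1$, then for any rational $\gamma$ and $\epsilon>0$ one can decide feasibility and compute a feasible $\epsilon$-optimal policy.
\end{proposition}

\section{GUARDED GAME REDUCTION}\label{sec:reduction}

Inserting idle steps lets us replace $\gamma$ by any of its powers. So in this section and the next, the discount factor is $1/\beta$, where $\beta\ge10^{2010}$ is a rational number that is not an integer. We make no attempt to optimize constants.

\paragraph{Balance.}
Given a target $\nu$, the \emph{balance} is defined by
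\[
x_0:=\nu/\beta,\qquad x_{t+1}:=\beta x_t-w_t .
\]
It is the unspent part of the target, including interest. Once it is too large in absolute value, no future weights can bring it back. Let $\wmax>0$ be the largest absolute weight.

\begin{lemma}[Balance]\label{lem:balance}
If $(x_t)$ is bounded, then $X=\nu$. If $|x_t|\ge\wmax$, then $|X-\nu|\ge\beta^{1-t}\wmax/2$.
\end{lemma}

\paragraph{Steering.}
If $\beta$ were an integer, integer weights would keep a zero initial balance in $\Z$. Since it is not, they can move the balance arbitrarily close to any chosen point. This is our only use of non-integrality.

\begin{lemma}[Steering]\label{lem:steer}
For every $\eta\in(0,1)$, there is a $D\ge1$ with the following property. For every $y\in[-1,1]$, there are integers $e_0,\dots,e_{D-1}\in[-\beta,\beta]$ such that the sequence $y_0=0$, $y_{t+1}=\beta y_t-e_t$ satisfies $|y_D-y|<\eta$ and $|y_t|\le2$ for all $t\le D$.
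\end{lemma}

\paragraph{Guarded Games.}
The transitions of an MDP cannot depend on the balance. It is convenient to work first in a model where they can.

\begin{definition}[Guarded Game]\label{def:game}
A \emph{guarded game} $G$ has finitely many positions, one of which is the initial position $g_0$. At position $g$, the agent picks a choice $k$ from a finite nonempty set. Nature then picks a \emph{move} $(n,J,g')$ from a finite nonempty set $O(g,k)$. Here,
\begin{itemize}
\item the \emph{digit} $n$ is a rational number in $[-3\beta,3\beta]$,
\item the \emph{guard} $J\subseteq(-3,3)$ is a nonempty open interval with rational endpoints, and
\item $g'$ is the next position or the end symbol $\bot$.
\end{itemize}
The balance changes from $x$ to $\beta x-n$. If the new balance is outside $J$, the move is a \emph{foul} and the agent wins. Nature wins if the play reaches $\bot$ without a foul. The agent wins all infinite plays. A real number $x$ is a \emph{certificate} if nature has a winning strategy from $g_0$ with balance $x$.
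\end{definition}

To let nature search for a certificate, we add a position $\Write$ at which the agent has only one choice. Its moves are all triples $(e,(-3,3),g')$ with $e\in\Z\cap[-3\beta,3\beta]$ and $g'\in\{\Write,g_0\}$.

\paragraph{Audits.}
We now remove the guards. The agent may challenge a move by naming a closed interval, disjoint from the guard, that she claims contains the balance. She then receives weights that can hold the balance in this interval exactly when her claim is true. Frequent restarts give nature infinitely many attempts, which produces the zero--one gap.

\begin{definition}[Audit MDP]\label{def:audit}
Let $\Omega:=6\beta$. The weighted MDP $M_G$ has the following states.
\begin{itemize}
\item The initial state $\Reset$ has one action of weight $n$ for each integer $n$ with $|n|\le\beta\Omega+1$. Its successors are $\Test[-\frac12,\frac12]$ and the moves of $\Write$.
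\item Each move $(n,J,g')$ is a state, and all its actions have weight $n$. Two actions \emph{challenge} the move. Their successors are $\Test[-\Omega,\inf J]$ and $\Test[\sup J,\Omega]$, respectively. If $g'\ne\bot$, each choice $k$ at $g'$ gives an action that \emph{accepts} the move and has successors $O(g',k)$.
\item Each state $\Test[a,b]$ named above is its own only successor. Its weights form a finite rational grid from $(\beta-1)a$ to $(\beta-1)b$, with both ends included and gaps at most $b-a$.
\end{itemize}
After any action, the next state is $\Reset$ with probability $1/2$. Otherwise it is uniform among the listed successors.
\end{definition}

\begin{lemma}[Gap]\label{lem:gap}
If $G$ has no certificate, some deterministic policy for $M_G$ surely keeps the balance in $[-\Omega,\Omega]$ when $\nu=0$. If $G$ has a certificate in $[-\frac12,\frac12]$, there are $L$ and $p>0$ such that, for every $\nu$, every policy and every history, the balance reaches absolute value at least $\wmax$ within the next $L$ steps with conditional probability at least $p$.
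\end{lemma}

\section{COMPUTING WITH ONE BALANCE}\label{sec:reading}

It remains to build a guarded game that has a certificate exactly when a given machine halts. We first express a computation as a system of linear inequalities. We then show how one number can hold a solution to that system. Throughout,
\[
\alpha:=\frac{667}{1000},\qquad \rho:=\frac{\alpha}{1-\alpha}=\frac{667}{333}.
\]

\paragraph{Programs.}
A \emph{program} is a finite directed multigraph with a start node and a halt node. The halt node has no outgoing edges. Every other node has two, named $+1$ and $-1$. Each edge carries a triple $(j,\sigma,\varphi)$. It adds $\sigma\in\{-1,1\}$ to the integer counter $j\in\{1,2\}$ and makes an assertion $\varphi\in\{\text{true},\ {<}1,\ {>}1\}$ about the new value. We require every path from start to halt to begin with the triples $(1,+1,\text{true})$ and $(1,-1,{<}1)$. Such a path is \emph{valid} if all its assertions hold when both counters start at $0$.

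\begin{lemma}[Programs]\label{lem:program}
From a two-counter machine $C$, one can compute a program that has a valid path if and only if $C$ halts.
\end{lemma}

\paragraph{Inequalities.}
We would like to represent the counter value $c$ by $\rho^cZ_0$. Steering is only approximate, so we use one overestimate and one underestimate.

\begin{definition}[Path System]\label{def:system}
A path from start to halt with $\ell$ edges has real variables $Z_0,\dots,Z_{2\ell}$. Each counter has a current \emph{upper} and a current \emph{lower} variable, and all four are initially $Z_0$. Suppose that edge $i$ carries $(j,\sigma,\varphi)$ and that counter $j$ currently has variables $Z_{\rm up}$ and $Z_{\rm lo}$. The edge contributes the inequalities
\[
Z_{2i-1}>\rho^\sigma Z_{\rm up},\qquad Z_{2i}<\rho^\sigma Z_{\rm lo}.
\]
It also contributes $Z_{2i-1}<\rho Z_0$ if $\varphi$ is ${<}1$, and $Z_{2i}>\rho Z_0$ if $\varphi$ is ${>}1$. Then $Z_{2i-1}$ and $Z_{2i}$ become the upper and lower variables of counter $j$.
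\end{definition}

After multiplying by $\rho$ where needed, we write every inequality as $Z_a>\rho Z_b$ or $Z_a<\rho Z_b$ with $a\ne b$.

\begin{lemma}[Inequalities]\label{lem:system}
A path from start to halt is valid if and only if its system has a real solution. In that case, it has a solution with all variables in $(0,10^{-4})$.
\end{lemma}

\paragraph{Digits.}
Let $F:=1000\lfloor\beta/10^4\rfloor$, and let $v_j:=10^{2j+3}+j$ for $0\le j\le999$. Thus $F$ is a multiple of $1000$ close to $\beta/10$, and $v_j\equiv j\pmod{1000}$. We use three digit sets:
\begin{gather*}
N_0:=\{fF+v_j : f\in\{-1,0,1\},\ 0\le j\le999\},\\
N_1:=\tfrac1\alpha\Z\cap[-\beta,\beta],\qquad N_2:=\tfrac1{1-\alpha}\Z\cap[-\beta,\beta].
\end{gather*}
Distinct digits in the same set differ by at least $1$. The sets are designed so that an approximate linear relation among digits must be exact.

\begin{lemma}[Rigidity]\label{lem:rigid}
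Write $\Lambda(u,u',u''):=u-\alpha u'-(1-\alpha)u''$.
\begin{enumerate}
\item If $f,f',f''\in\{-1,0,1\}$ and $|\Lambda(f,f',f'')|<0.333$, then $f=f'=f''$.
\item If $u\in N_0$, $u'\in N_1$, $u''\in N_2$ and $|\Lambda(u,u',u'')|<1$, then $\Lambda(u,u',u'')=0$.
\item If $u,u',u''\in N_0$ and $|\Lambda(u,u',u'')|<1$, then $u=u'=u''$.
\end{enumerate}
\end{lemma}

\begin{definition}[Reading Game]\label{def:reading}
Fix a program. A play of its \emph{reading game} is divided into \emph{windows} $0,1,2,\dots$, and window $i$ belongs to the variable $Z_i$.
\begin{itemize}
\item At the first step of a window, the agent picks a \emph{mode} $k\in\{0,1,2\}$, which she must keep for the whole window. She may use mode $1$ in at most one window and mode $2$ in at most one window.
\item At each step, nature picks a digit $n\in N_k$ and a \emph{flag} $f\in\{-1,0,1\}$. The guard is
\[
J_f:=\big(\tfrac f{10}-\tfrac1{100},\ \tfrac f{10}+\tfrac1{100}\big).
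\]
Flag $0$ continues the window, and a nonzero flag closes it.
\item The flags trace a path from the start node. The flag closing window $2i$ names edge $i+1$, unless edge $i$ entered the halt node. In that case, the move closing window $2i$ leads to $\bot$.
\item The guard of this last move may be narrowed. Suppose the agent used mode $1$ in window $a$ and mode $2$ in window $b$. If the path system contains $Z_a>\rho Z_b$, the guard also requires the new balance to be above $f/10$. If it contains $Z_a<\rho Z_b$, the guard also requires it to be below $f/10$. Moves with an empty guard are omitted.
\end{itemize}
\end{definition}

This game needs only finitely many positions, because each inequality compares a new variable with $Z_0$ or with one of the four current variables. A position records the current edge, the role and mode of the current window, the modes used for those five variables, which of modes $1$ and $2$ have been used, and the narrowings collected so far. The digits and guards come from finite sets that depend only on $\beta$.

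\paragraph{Analysis.}
Compare three readings of the same initial balance that use modes $0$, $1$ and $2$ in window $i$ and mode $0$ elsewhere. Call their balances $x_t$, $x'_t$ and $x''_t$. Rigidity forces them to see the same flags and to satisfy $x_t=\alpha x_t'+(1-\alpha)x_t''$. So if mode $1$ shifts the final balance by some amount, then mode $2$ shifts it by $-\rho$ times that amount. Up to a constant common to all windows, this amount is the value of $Z_i$. Shifts from different windows add, so the last guard tests the sign of $Z_a-\rho Z_b$. Nature sees which inequality is being tested, but all the shifts were already fixed by the initial balance.

\begin{lemma}[Soundness]\label{lem:sound}
If the reading game has a certificate, then the program has a valid path.
\end{lemma}

Conversely, nature must be able to give the shifts arbitrary values. Each digit set is too sparse for steering, but the differences between digits of different modes are dense enough. The term $v_j$ in the mode-$0$ digit selects the residue class of these differences.

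\begin{lemma}[Completeness]\label{lem:complete}
If the program has a valid path, then the reading game has a certificate in $[-\frac12,\frac12]$.
\end{lemma}

Combining these two lemmas with Lemma~\ref{lem:gap} yields Theorem~\ref{thm:main}.

\section{CONCLUSIONS}

We showed that one discounted sum in a finite, fully observed MDP can encode the halting problem, with a gap between sure success and almost sure failure. This settles exact-value discounted-sum games. It also determines, for every rational discount factor and every number of constraints, whether anytime-constrained planning is computable. With two or more constraints and a fractional discount factor, no amount of running time removes the need for a budget relaxation such as that of \citet{MZ24}.

Our reduction needs choices by both the agent and nature, so it does not settle the one-player target discounted-sum problem. Its weights come from a fixed set, but that set is enormous, and we do not know what happens with binary costs. It would also be useful to find natural classes of discounted cMDPs for which exact feasibility is decidable.

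\appendix

\section{Proofs for Section~\ref{sec:model}}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Choose $m\ge2$ with $\beta:=\gamma^{-m}\ge10^{2010}$. Since $1/\gamma$ is a rational non-integer, so is $\beta$. From $C$, compute the program of Lemma~\ref{lem:program}, its reading game $G$, and the MDP $M_G$ with discount factor $1/\beta$.

If $C$ does not halt, then $G$ has no certificate by Lemma~\ref{lem:sound}. Lemmas~\ref{lem:gap} and~\ref{lem:balance} give a deterministic policy with $X=0$ surely.

If $C$ halts, then $G$ has a certificate in $[-\frac12,\frac12]$ by Lemma~\ref{lem:complete}. Fix $\pi$ and $\nu$. By Lemma~\ref{lem:gap}, the probability that $|x_t|<\wmax$ for all $t\le kL$ is at most $(1-p)^k$. Hence $X\ne\nu$ almost surely by Lemma~\ref{lem:balance}. The case $k=1$ also gives $\E^\pi|X-\nu|\ge p\beta^{1-L}\wmax/2$.

To obtain discount factor $\gamma$, let action $a$ at state $s$ keep its weight but lead into a chain of $m-1$ new states belonging to $(s,a)$. Each new state has one action, of weight $0$, and the last one draws its successor from $P(s,a)$. Policies of the two MDPs correspond, and corresponding policies induce the same law of $X$. Finally, all weights lie in a finite set of rationals that depends only on $\beta$. Multiplying by a common denominator makes them integers in some $[-W,W]$, with $W$ independent of $C$.
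\end{proof}

\subsection{Proof of Corollary~\ref{cor:games}}

\begin{proof}
In the MDP just constructed, the original states have deterministic transitions and the new states have one action. Give the original states to the first player. Give the new states to the second player, who may pick any successor of positive probability. If $C$ does not halt, the policy of Theorem~\ref{thm:main} wins this game. If $C$ halts, a winning strategy would be a policy with $\P[X=0]=1$, which does not exist.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
Let $B_0:=W/(1-\gamma)$. Give the MDP of Theorem~\ref{thm:main} zero rewards, costs $c:=(W+w,\,W-w)$ and budget $(B_0,B_0)$. The costs are nonnegative, so a trajectory respects the budget at all times if and only if its total discounted cost does. That total is $(B_0+X,\,B_0-X)$. Thus a trajectory respects the budget exactly when $X=0$, which proves the first statement.

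For the second, add a new initial state with two actions of cost zero, and multiply the budget by $\gamma$. One action has reward $1$ and enters the cMDP above. The other has reward $0$ and enters an absorbing state with no cost or reward. The new instance is feasible. Its value is $1$ if $C$ does not halt and $0$ otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
Let $r=c:=W+w$, with budget $B_0$. A policy is feasible if and only if $X\le0$ almost surely, and its value is then $B_0-\E|X|$. So the value $B_0$ is attained if $C$ does not halt. If $C$ halts, every feasible policy has value at most $B_0-\kappa$. To make the instance feasible in both cases, add an initial state as in the previous proof, now with zero reward on both actions, and set $B:=\gamma B_0>0$. Then $V^*\ge B$ if and only if $C$ does not halt.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:planner}}

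\begin{proof}
We may assume that $\delta<1$ is rational. Fix an integer $K\ge2/\delta$. Given machines $C_1,\dots,C_K$, form a cMDP whose initial state has $K$ actions with no cost or reward. Action $i$ enters the MDP of $C_i$ with costs $(W+w,W-w)$, and the budget is $(\gamma B_0,\gamma B_0)$.

By Kleene's recursion theorem, we can choose the machines so that each of them constructs this very cMDP. Each then simulates the algorithm on it over all random strings, by the same dovetailing procedure, until the halting runs found have total probability above $1-\delta/2$. Let $i^*$ be the first action with the least probability among those runs. Machine $C_i$ then halts if $i\ne i^*$ and loops if $i=i^*$.

If the simulation never finished, no machine would halt. The cMDP would then be feasible, so the algorithm would halt almost surely and the simulation would finish after all. Hence $i^*$ exists and the cMDP is feasible. Every action other than $i^*$ leads to almost sure violation, and the algorithm returns $i^*$ with probability at most $1/K+\delta/2\le\delta$.

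For $d=1$, use the same argument with $r=c=W+w$ and budget $\gamma B_0$. By the proof of Theorem~\ref{thm:one}, the only optimal first action is $i^*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:easy}}

\begin{proof}
Let $b_0:=B$ and $b_{t+1}:=(b_t-c_t)/\gamma$. The constraint says that, almost surely, $c_t\le b_t$ for all $t$.

Suppose that $1/\gamma\in\Z$. After scaling, the costs, the budget and all $b_t$ are integer vectors. Choose an integer $R\ge0$ such that $(1-\gamma)R$ is at least every cost entry. A coordinate of $b_t$ that is at least $R$ remains so forever and causes no violation, so we may cap each coordinate at $R$. Feasible policies also have $b_t\ge0$ for $t\ge1$. The pairs $(s_t,b_t)$, with the actions satisfying $c\le b$, therefore form a finite MDP. Repeatedly delete states with no action and actions that can lead to a deleted state. The instance is feasible exactly when the initial pair survives. The feasible policies are the policies of the remaining MDP, which can be solved by linear programming.

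Suppose that $d=1$, and consider the equations
\[
U(s)=\min_aQ(s,a),\qquad Q(s,a)=c(s,a)+\gamma\max\Big(0,\max_{s':P(s'\mid s,a)>0}U(s')\Big).
\]
They define a piecewise linear contraction with rational coefficients, so their unique solution can be found by trying all pieces. If $b\ge Q(s,a)$, then action $a$ causes no violation and every successor has $b'\ge U(s')$. If $b<U(s)$, then every action either causes a violation or has a successor with $U(s')-b'\ge(U(s)-b)/\gamma$. Since $U$ is bounded, a violation then eventually occurs with positive probability.

Thus the instance is feasible if and only if $B\ge U(s_0)$, and the feasible policies are those that almost surely use only actions with $Q(s_t,a)\le b_t$. Choose $H$ with $2\gamma^H\max|r|/(1-\gamma)\le\epsilon$. Backward induction over these actions for $H$ steps, followed by any such actions afterwards, gives a feasible $\epsilon$-optimal policy.
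\end{proof}

\section{Proofs for Section~\ref{sec:reduction}}

\subsection{Proof of Lemma~\ref{lem:balance}}

\begin{proof}
By induction, $\beta^{1-t}x_t=\nu-\sum_{k<t}\beta^{-k}w_k$. Letting $t\to\infty$ gives the first statement. For the second, note that $|\sum_{k\ge t}\beta^{-k}w_k|\le\beta^{1-t}\wmax/(\beta-1)\le\beta^{1-t}\wmax/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:steer}}

\begin{proof}
Write $\beta=a/b$ in lowest terms and let $E:=\lfloor\beta\rfloor$. Since $b\ge2$, we have $E<a$. Let $\mathcal V$ be the set of values at $\beta$ of polynomials with integer coefficients in $[-E,E]$.

No nonzero polynomial of this kind vanishes at $\beta$, since by the rational root theorem $a$ would divide its lowest nonzero coefficient. So the $(E+1)^n$ polynomials of degree less than $n$ with coefficients in $\{0,\dots,E\}$ take distinct values, all in $[0,2\beta^n]$. Because $E+1>\beta$, their differences show that $\mathcal V$ contains arbitrarily small positive numbers.

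Given any $h\ge0$, take a positive element of $\mathcal V$ below $\eta\beta^{-h}$ and multiply it by the largest power of $\beta$ that keeps it below $\eta$. The result lies in $[\eta/\beta,\eta)$ and uses only exponents at least $h$. We can therefore choose $s_1,s_2,\dots\in[\eta/\beta,\eta)$ whose polynomials use disjoint sets of exponents. The partial sums of the $s_i$, including the empty sum, lie in $\mathcal V$, and so do their negatives. Every real number is at distance less than $\eta$ from one of these, and finitely many of them suffice for $[-1,1]$. Let $D\ge1$ exceed the degrees of those finitely many polynomials.

Since $y_D=-\sum_{t<D}e_t\beta^{D-1-t}$, we can choose the $e_t$ so that $|y_D-y|<\eta$. Then $|y_D|\le2$, and backward induction gives $|y_t|\le(|y_{t+1}|+\beta)/\beta\le2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}

\begin{proof}
We first record two facts about $\Test[a,b]$.
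\begin{enumerate}
\item[(T1)] If $x\in[a,b]$, some weight $n$ gives $\beta x-n\in[a,b]$. Indeed, the interval $[\beta x-b,\beta x-a]$ has length $b-a$ and meets $[(\beta-1)a,(\beta-1)b]$, so it contains a grid point.
\item[(T2)] Every weight multiplies the distance from the balance to $[a,b]$ by at least $\beta$. Indeed, if $x>b$, then $\beta x-n\ge b+\beta(x-b)$. The case $x<a$ is symmetric.
\end{enumerate}

\paragraph{No certificate.}
Call a pair $(g,x)$ \emph{lost} if $g=\bot$ or if nature has a winning strategy from position $g$ with balance $x$. By assumption, no pair $(g_0,x)$ is lost. Every play from $\Write$ to $\bot$ passes through $g_0$, so no pair $(\Write,x)$ is lost either. At a pair that is not lost, the agent has a \emph{good} choice, meaning one after which every move is a foul or leads to a pair that is not lost. Otherwise, nature would win from that pair.

Consider the following policy.
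\begin{itemize}
\item At $\Reset$, pay an integer nearest to $\beta x$. The new balance is in $[-\frac12,\frac12]$.
\item At a test state, follow (T1).
\item At a move $(n,J,g')$, challenge on the correct side if $\beta x-n\notin J$. Otherwise, accept with a good choice for $(g',\beta x-n)$.
\end{itemize}
We maintain three invariants. At $\Reset$, we have $|x|\le\Omega$. At $\Test[a,b]$, we have $x\in[a,b]$. At a move, we have $|x|<3$, and the move is a foul or leads to a pair that is not lost.

The invariants make each prescribed action available. At a move, they give $|\beta x-n|\le6\beta=\Omega$, so after a foul the new balance lies in the interval of the chosen test. After an acceptance it lies in $J\subseteq(-3,3)$, and the choice was good. In all cases the new balance is in $[-\Omega,\Omega]$, so a transition to $\Reset$ is harmless. Hence the invariants hold at all times.

\paragraph{A certificate.}
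Let $x^*\in[-\frac12,\frac12]$ be a certificate, and view nature's winning strategy as a function of the agent's past choices. The agent has finitely many choices at each step and all plays are finite. By K\H{o}nig's lemma, there are finitely many plays. The guards are open, and the balances along a fixed play depend continuously on the initial balance. So there is an $\eta\in(0,\frac12)$ with the following property: from any $x$ with $|x-x^*|<\eta$, the same strategy reaches $\bot$ and keeps every new balance at distance at least $\eta$ from the complement of its guard. Let $D$ be given by Lemma~\ref{lem:steer} for this $\eta$.

We now describe a way to respond to the agent's actions with successors of positive probability, starting from any history and any balance. First go to $\Reset$, and let $x$ be the balance after the agent's action there. If $|x|>1$, go to $\Test[-\frac12,\frac12]$.

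If $|x|\le1$, define $z_0:=x$ and $z_{t+1}:=\beta z_t-e'_t$, where $e'_t$ is an integer nearest to $\beta z_t$. Then $|e'_t|\le\beta+\frac12$, and $|z_t|\le\frac12$ for $t\ge1$. Apply Lemma~\ref{lem:steer} with $y:=x^*-z_D\in[-1,1]$. Play the $D$ moves of $\Write$ with digits $e_t+e'_t\in[-3\beta,3\beta]$, with only the last one leading to $g_0$. The resulting balances are $y_t+z_t\in[-\frac52,\frac52]$, and the last is within $\eta$ of $x^*$. From there, follow the winning strategy.

The agent must challenge one of these moves, since a move to $\bot$ cannot be accepted. So in every case, after a bounded number of steps she enters a test state with a balance at distance at least $\eta$ from its interval. Remain there for $j$ steps, where $\beta^j\eta\ge\wmax+\Omega$. By (T2), the balance then has absolute value at least $\wmax$.

The number of steps is at most some $L$ that does not depend on the history, the balance or the policy. At each step, the prescribed successor occurs with conditional probability at least the smallest positive transition probability $p_0$. We may therefore take $p:=p_0^L$.
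\end{proof}

\section{Proofs for Section~\ref{sec:reading}}

\subsection{Proof of Lemma~\ref{lem:program}}

\begin{proof}
An instruction of $C$ either increments a counter, or tests it for zero and decrements it if it is nonzero. The program stores twice the value of each counter. An increment of counter $j$ becomes two consecutive edges $(j,+1,\text{true})$. A test becomes a choice between two chains of edges:
\begin{align*}
\text{zero:}\quad&(j,+1,\text{true}),\ (j,-1,{<}1);\\
\text{nonzero:}\quad&(j,+1,\text{true}),\ (j,-1,{>}1),\ (j,-1,\text{true}),\ (j,-1,\text{true}).
\end{align*}
For a nonnegative even value, exactly the correct chain satisfies its assertions. Prepend the two required initial edges, which leave the counters at zero. Duplicate the outgoing edge of every node that has only one. The valid paths then correspond to the halting run of $C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:system}}

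\begin{proof}
Let $h_i\in\Z$ be the new value of the counter changed by edge $i$.

Suppose $Z$ solves the system. Induction on $i$ gives $Z_{2i-1}>\rho^{h_i}Z_0>Z_{2i}$. The second edge has $h_2=0$ and asserts ${<}1$, so $Z_0<Z_3<\rho Z_0$. Since $\rho>1$, this implies $Z_0>0$. If edge $i$ asserts ${<}1$, then $\rho^{h_i}Z_0<Z_{2i-1}<\rho Z_0$, so $h_i<1$. If it asserts ${>}1$, then $\rho^{h_i}Z_0>Z_{2i}>\rho Z_0$, so $h_i>1$. Thus the path is valid.

Conversely, suppose the path is valid. Set
\[
Z_0:=1,\qquad Z_{2i-1}:=\rho^{\,h_i+i/(2\ell)},\qquad Z_{2i}:=\rho^{\,h_i-i/(2\ell)} .
\]
The update inequalities hold because $i/(2\ell)$ strictly increases with $i$. The assertion inequalities hold because $h_i$ is an integer and $i/(2\ell)\le\frac12$. The system is homogeneous, so we can scale this solution into $(0,10^{-4})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}

\begin{proof}
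(1) If $f'\ne f''$, then $\alpha f'+(1-\alpha)f''\in\{\pm0.333,\pm0.334,\pm0.667\}$. Each of these is at distance at least $0.333$ from every integer. So $f'=f''$, and then $\Lambda=f-f'$ must vanish.

(2) The numbers $u$, $\alpha u'$ and $(1-\alpha)u''$ are all integers.

(3) Write the three digits as $fF+v$, $f'F+v'$ and $f''F+v''$. We have $F\ge10^{2008}$ and $|\Lambda(v,v',v'')|\le v_{999}<10^{2002}$. By linearity, $|\Lambda(f,f',f'')|<0.333$. Part (1) gives $f=f'=f''$, and so $|\Lambda(v,v',v'')|<1$.

Suppose that $v,v',v''$ are not all equal, and let $\bar v\ge1000$ be the largest. The terms equal to $\bar v$ have total coefficient $\pm1$, $\pm\alpha$ or $\pm(1-\alpha)$. Since $v_{j+1}\ge10v_j$, the other values lie in $[0,\bar v/10]$, and together they contribute at most $\bar v/10$ in absolute value. Hence $|\Lambda(v,v',v'')|\ge0.233\,\bar v>1$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sound}}

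Fix a certificate and a winning strategy for nature. Every permitted assignment of modes to windows yields a play that reaches $\bot$ without a foul. Two such plays coincide until the first window in which their modes differ. Every balance after the initial one has absolute value less than $0.11$.

The \emph{base play} uses mode $0$ throughout. Let it have $T$ steps and balances $x_0,\dots,x_T$. Its step $t$ has digit $u_t$ and flag $f_{t+1}$, so that $x_{t+1}=\beta x_t-u_t\in J_{f_{t+1}}$. The flags trace a path from start to halt. We will solve the system of this path, using two claims.

\begin{claim}\label{claim:single}
Fix a window $i$ of the base play. Let $x'_t$ and $x''_t$ be the balances of the plays that use mode $1$ and mode $2$, respectively, in window $i$ and mode $0$ elsewhere. Both plays have the same flags as the base play. Moreover, there are numbers $\Delta^i_t$ with
\[
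x'_t=x_t+\Delta^i_t,\qquad x''_t=x_t-\rho\Delta^i_t\qquad(0\le t\le T).
\]
They vanish up to the start of window $i$, and $\Delta^i_{t+1}=\beta\Delta^i_t$ for each step $t$ after that window.
\end{claim}

\begin{proof}
We show by induction on $t$ that the flags agree up to time $t$ and that $\Lambda(x_t,x'_t,x''_t)=0$. This is clear up to the start of window $i$. Suppose it holds at some later or equal time $t<T$. Since the flags agree, all three plays are still running and are in the same window. Let $u'$ and $u''$ be the next digits of the two other plays. By the induction hypothesis,
\[
\Lambda(x_{t+1},x'_{t+1},x''_{t+1})=-\Lambda(u_t,u',u'').
\]
The left side has absolute value less than $0.22$. If step $t$ is in window $i$, Lemma~\ref{lem:rigid}(2) shows that both sides vanish. If it is after window $i$, Lemma~\ref{lem:rigid}(3) gives $u_t=u'=u''$, and again both sides vanish.

Each new balance is at distance less than $0.01$ from one tenth of its flag. So the three new flags satisfy $|\Lambda(f_{t+1},f',f'')|<0.2$, and they are equal by Lemma~\ref{lem:rigid}(1). This completes the induction.

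Set $\Delta^i_t:=x'_t-x_t$. The identity $\Lambda(x_t,x'_t,x''_t)=0$ says that $x''_t-x_t=-\rho\Delta^i_t$. Equality of the digits after window $i$ gives $\Delta^i_{t+1}=\beta\Delta^i_t$.
\end{proof}

Since the flags agree, both $|\Delta^i_t|$ and $|\rho\Delta^i_t|$ are less than $0.02$.

\begin{claim}\label{claim:double}
Let $a\ne b$ be windows of the base play. The play that uses mode $1$ in window $a$, mode $2$ in window $b$ and mode $0$ elsewhere has the same flags as the base play. Its balances are $\hat x_t=x_t+\Delta^a_t-\rho\Delta^b_t$.
\end{claim}

\begin{proof}
If $a<b$, let $\theta_t:=\Delta^a_t$ and $z_t:=x_t-\rho\Delta^b_t$. If $b<a$, let $\theta_t:=-\rho\Delta^b_t$ and $z_t:=x_t+\Delta^a_t$. Thus $\theta_t$ is the shift from the earlier window, and $z_t$ is the balance of the play that leaves mode $0$ only in the later window. We must show that the flags agree and that $\hat x_t=z_t+\theta_t$.

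Up to the start of the later window, this follows from Claim~\ref{claim:single}. Suppose it holds at some later or equal time $t<T$. Then the two plays draw their next digits $\hat n$ and $n$ from the same set $N_k$. Since $\theta_{t+1}=\beta\theta_t$,
\[
|\hat n-n|=|z_{t+1}+\theta_{t+1}-\hat x_{t+1}|<0.11+0.02+0.11<1 .
\]
Hence $\hat n=n$ and $\hat x_{t+1}=z_{t+1}+\theta_{t+1}$. The balances $\hat x_{t+1}$ and $z_{t+1}$ differ by less than $0.02$, while distinct intervals $J_f$ are at least $0.08$ apart. So the new flags also agree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Let $\xi:=x_T-f_T/10$, and define $Z_i:=\Delta^i_T-\xi/(\rho-1)$ for every window $i$. For $a\ne b$, Claim~\ref{claim:double} gives
\[
Z_a-\rho Z_b=\xi+\Delta^a_T-\rho\Delta^b_T=\hat x_T-f_T/10 .
\]
The play in that claim traces the same path as the base play, and it satisfies its narrowed last guard. So $Z$ satisfies every inequality of the path system. By Lemma~\ref{lem:system}, the path is valid.
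\end{proof}

\subsection{Proof of Lemma~\ref{lem:complete}}

\begin{proof}
Fix a valid path with $\ell$ edges. By Lemma~\ref{lem:system}, the solutions of its system in $(0,10^{-4})^{2\ell+1}$ form a nonempty open set. That set contains a product of nonempty open intervals $I_0\times\dots\times I_{2\ell}$.

\paragraph{Windows.}
We choose the windows from last to first. Let $L_i$ be the total length of the windows after window $i$. The interval $667\beta^{-L_i}I_i$ is open and contained in $[0,1]$. Lemma~\ref{lem:steer} provides a length $D_i\ge1$ and integer digits that steer $0$ into this interval. Give window $i$ this length and these digits.

Placing the windows side by side gives integers $e_0,\dots,e_{T-1}\in[-\beta,\beta]$. For each window $i$, define $y^i_0:=0$ and
\[
y^i_{t+1}:=\begin{cases}\beta y^i_t-e_t&\text{if step $t$ is in window $i$,}\\ \beta y^i_t&\text{otherwise.}\end{cases}
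\]
Then $Z_i:=y^i_T/667$ lies in $I_i$, so $Z$ solves the system. Also, $|y^i_t|\le2$ for all $t\le T$. Before window $i$ the value is $0$, inside the window the bound comes from Lemma~\ref{lem:steer}, and afterwards $|y^i_t|\le|y^i_T|<1$.

\paragraph{The certificate.}
Let $f_t:=0$ unless a window ends at time $t$. In particular, $f_0=0$. At the ends of windows, choose $f_t\in\{-1,1\}$ so that the flags trace the given path. For $t<T$, let
\[
u_t:=f_tF+v_{j(t)}\in N_0,\qquad\text{where } j(t)\equiv-3e_t\pmod{1000}.
\]
Since $667\cdot3\equiv1\pmod{1000}$, the number $m_t:=(667u_t+e_t)/1000$ is an integer. Define $x_T:=f_T/10$ and, going backward, $x_t:=(x_{t+1}+u_t)/\beta$. Backward induction gives
\[
|x_t-f_t/10|\le\frac{|x_{t+1}|+|F-\beta/10|+v_{999}}{\beta}\le\frac{1+1000+10^{2002}}{\beta}<10^{-4}.
\]
In particular, $|x_0|\le\frac12$. We claim that $x_0$ is a certificate.

\paragraph{The strategy.}
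At step $t$, nature announces the flag $f_{t+1}$. Its digit is $u_t$ in mode $0$, $u_t+e_t/667$ in mode $1$, and $u_t-e_t/333$ in mode $2$. These digits have absolute value at most $F+v_{999}+\beta/333<\beta$. They lie in the required sets because
\[
\alpha\Big(u_t+\frac{e_t}{667}\Big)=m_t\in\Z,\qquad(1-\alpha)\Big(u_t-\frac{e_t}{333}\Big)=u_t-m_t\in\Z .
\]
Suppose the agent uses mode $1$ in window $a$ and mode $2$ in window $b$. By linearity, the balance at time $t$ is
\[
x_t+\frac{y^a_t}{667}-\frac{y^b_t}{333},
\]
where a term is omitted if its mode is never used. The distance of this balance from $f_t/10$ is at most $10^{-4}+\frac2{667}+\frac2{333}<0.01$, so every guard $J_{f_t}$ holds. If both modes are used, the final balance is
\[
\frac{f_T}{10}+Z_a-\rho Z_b .
\]
Since $Z$ solves the system, the narrowed last guard holds as well. Hence every play reaches $\bot$ without a foul.
\end{proof}

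\end{document}
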